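\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{{\bf R}}
\newcommand{\Rp}{\overline{\bf R}}
\newcommand{\cU}{{\cal U}}
\newcommand{\cV}{{\cal V}}
\newcommand{\Med}{{\rm Med\,}}
\newcommand{\eop}{\hfill$\Box$}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{exm}{Example}[section]

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\LARGE\bf Depth functions, affine functions and\\[.3ex]
a short proof of the bound $1/(d+1)$}

\bigskip\bigskip

\parbox{25cc}{{\bf Abstract. }{\small Baljozovi\'c and Merkle proved,
under two regularity conditions, that a depth function generated by
complements of closed convex sets in $\R^d$ reaches the level
$\frac{1}{d+1}$. This is a form of Rado's centerpoint theorem, and
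the standard proof goes through the theorems of Radon and Helly and a
reduction to compact sets. We give a proof that consists of one
linear relation among affine functions, followed by separation with a
hyperplane. It treats every probability distribution directly, with
no truncation or approximation, and it needs neither regularity
condition. We also include short proofs of the accompanying results
on centers, on medians with respect to a partial order, and on
Jensen's inequality.}}
\end{center}

\medskip

\noindent{\bf Key words and phrases.} Depth function, Tukey's median,
centerpoint, convex cone, Jensen's inequality.

\section{Introduction.}

A number $m$ is a median of a distribution $P$ on the real line
exactly when it lies in no open halfline of probability less than
$\frac12$. Such a number exists because two of those halflines have
too little mass to cover the line. Open halflines are the sets on
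which nonconstant affine functions are positive, and the denominator
$2$ can be read as the dimension of the space of affine functions on
$\R$. On $\R^d$ that dimension is $d+1$.

Given a family $\cV$ of closed convex sets in $\R^d$ and the family
$\cU$ of their complements, Baljozovi\'c and Merkle \cite{bm} measure
the centrality of a point by
\begin{equation}\label{depth}
D(x;P,\cU)=\inf\{P(U)\;|\;x\in U\in\cU\}.
\end{equation}
Their general existence theorem \cite[Theorem 5.1]{bm}, which we
regard as the main result of that paper, provides a point of depth at
least $\frac{1}{d+1}$.

In this paper we prove that theorem by working with affine functions
in place of sets. Consider those $f$ for which
$P(f>0)<\frac{1}{d+1}$. The constant $1$ is not a sum of such
functions: a shortest sum would have more than $d+1$ terms, and a
linear relation among the terms would shorten it. So these functions
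lie on one side of a hyperplane through the origin, and the
coefficients of the hyperplane are homogeneous coordinates of the
required point. The theorem is stated in Section 2, and the proof is
compared with earlier ones in Section 3. Section 4 deals with the
results of \cite{bm} on centers, medians and Jensen's inequality.
Proofs are given in the Appendix.

The halfspace depth is due to Tukey \cite{tukey}, and depths based on
other families of sets to Small \cite{small} and to Zuo and Serfling
\cite{zs}. For halfspaces, the bound $\frac{1}{d+1}$ goes back to
Neumann \cite{neumann} in the plane and to Rado \cite{rado} in
general. Proofs based on Helly's theorem can be found in
\cite{bm,bo,mat,mn,rr}. Donoho and Gasko \cite{dg} argue instead with
halfspaces through a deepest point. For Jensen's inequality with
medians, see also \cite{kg,merkle05,merkle10}.

The devices that we use are classical. Shortening a sum by a linear
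relation is the usual proof of Carath\'eodory's theorem for cones
\cite[Section 17]{rock}. Normalizing a separating functional on the
constants is the idea of M.~Riesz's extension theorem. The closest
earlier arguments known to us are the derivations of Helly's theorem
from Carath\'eodory's, by Rademacher and Schoenberg \cite{rs} and,
through duality, by Sandgren \cite{sand} and Rockafellar
\cite[Section 21]{rock}. Our contribution is to apply the duality
directly to a cone defined by $P$, so that no intersection theorem is
needed on the way. We have not found the bound proved in this manner
elsewhere.

{\em Notations.} By $P$ we denote a Borel probability measure on
$\R^d$, $d\geq1$, and by $X$ a random variable with the distribution
$P$. We write $\{f>t\}$ for $\{x\in\R^d\;|\;f(x)>t\}$ and $P(f>t)$
for its measure, and $V^c$ for the complement of $V$. An affine
function $f(x)=\langle a,x\rangle+b$, where $a=0$ is allowed, is
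identified with the vector $(a,b)\in\R^{d+1}$. Finally,
$\Rp=\R\cup\{\pm\infty\}$.

\section{Depth functions and convex sets.}

The following conditions on the function (\ref{depth}) are considered
in \cite{bm}:
\begin{itemize}
\item[$(C_1)$] the sets in $\cU$ cover $\R^d$;
\item[$(C_2')$] $D(x;P,\cU)>0$ for some $x$;
\item[$(C_2'')$] $D(x;P,\cU)\to0$ as $\|x\|\to\infty$.
\end{itemize}
If no set in $\cU$ contains $x$, we put $D(x;P,\cU)=1$; under $(C_1)$
this case does not occur. Theorem 5.1 of \cite{bm} assumes $(C_1)$
and $(C_2'')$, and concludes that $(C_2')$ holds and that some point
has depth at least $\frac{1}{d+1}$. It is therefore contained in the
next statement.

\begin{thm}\label{main}
For every probability measure $P$ on $\R^d$ there is a point
$m\in\R^d$ such that
\begin{equation}\label{bound}
P(V^c)\geq\frac{1}{d+1}\quad
\mbox{for every closed convex set $V$ with $m\notin V$.}
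\end{equation}
Hence $D(m;P,\cU)\geq\frac{1}{d+1}$ for every family $\cU$ of
complements of closed convex sets.
\end{thm}

A closed halfspace is the intersection of a decreasing sequence of
open ones. So every closed halfspace containing $m$ also has
probability at least $\frac{1}{d+1}$, which is Rado's theorem.

The only result that we quote in the proof is the separation theorem,
in two standard forms \cite[Corollary 11.7.3 and Theorem 11.5]{rock}:
\begin{itemize}
\item[(S1)] If $K$ is a convex cone in $\R^k$, not necessarily
closed, and $K\neq\R^k$, then there is a vector $w\neq0$ such that
$\langle v,w\rangle\leq0$ for all $v\in K$.
\item[(S2)] If $V\subset\R^d$ is closed and convex and $m\notin V$,
then there is an affine function $f$ with $f\leq0$ on $V$ and
$f(m)>0$.
\end{itemize}

The constant in (\ref{bound}) is known to be sharp
\cite[Example 5.2]{bm}. In terms of affine functions this is
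immediate, and it suggests the proof of the theorem.

\begin{exm}
Let $P$ be uniform on the $d+1$ vertices of a nondegenerate simplex,
and let $f_1,\ldots,f_{d+1}$ be the barycentric coordinates. Since
\[ 1=f_1+\cdots+f_{d+1}, \]
the open halfspaces $\{f_i>0\}$ cover $\R^d$. Each of them contains
exactly one vertex. Thus, if $\cU$ is the family of open halfspaces,
no point has depth greater than $\frac{1}{d+1}$. \eop
\end{exm}

\section{Relation to Helly's theorem.}

Once Helly's theorem is granted, Theorem \ref{main} follows in a few
lines, and we do not claim to shorten that deduction. However, the
whole difficulty then lies in the quoted result, as the reverse
deduction shows.

\begin{exm}
Let $V_1,\ldots,V_n$ be closed convex sets in $\R^d$, $n\geq d+2$,
and suppose that for each $i$ there is a point
$x_i\in\bigcap_{j\neq i}V_j$. For $P=\frac1n\sum_i\delta_{x_i}$ we
have $P(V_i^c)\leq\frac1n<\frac{1}{d+1}$, so the point $m$ of Theorem
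\ref{main} belongs to every $V_i$. By induction on $n$, this is
Helly's theorem for finite families of closed convex sets. \eop
\end{exm}

So it is the complete arguments that should be compared. The simplest
earlier one that we know is the following (see
\cite[Sections 1.3 and 1.4]{mat}, and \cite[Theorem 2.7]{mn} for a
recent version).
\begin{itemize}
\item[$1^{\circ}$] An affine relation among $d+2$ points is split by
signs, which gives Radon's partition \cite{radon}.
\item[$2^{\circ}$] Radon's partition is applied to points chosen in
partial intersections, which gives Helly's theorem for finite
families by induction.
\item[$3^{\circ}$] Helly's theorem is extended to infinite families
of compact sets.
\item[$4^{\circ}$] Convex sets of probability greater than
$\frac{d}{d+1}$ are cut down to compact ones.
\item[$5^{\circ}$] By subadditivity of $P$, any $d+1$ of these sets
meet.
\end{itemize}
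In \cite{bm}, the reduction to compact sets is made by conditioning
$P$, and it loses a little in the constant. A further limiting
argument, based on semicontinuity and $(C_2'')$, recovers the loss.
A similar approximation appears in \cite[Theorem 15]{bo}.

Our proof keeps the subadditivity and one linear relation. The
relation is merely subtracted from a sum, so there are no auxiliary
points, partitions or convex hulls. No finite subfamily has to be
extracted, because an element of the cone is a finite sum by
definition. Nothing has to be cut down, because (S1) requires neither
boundedness nor closedness. What we use in exchange is the separation
theorem. It carries no information about the constant: the part of
the proof that invokes it reads the same with any $\alpha\in(0,1]$ in
place of $\frac{1}{d+1}$.

\section{Centers, medians and Jensen's inequality.}

For completeness, we also prove Theorems 3.1, 2.1, 7.1 and 7.2 of
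\cite{bm} in the forms given below. None of them is used for Theorem
\ref{main}. For the first two we only condense the arguments of
\cite{bm}, and make no claim of novelty.

The {\em center} of $P$ is the set of points of maximal depth.

\begin{thm}\label{center}
If the sets in $\cV$ are closed, then $D(\cdot\,;P,\cU)$ is upper
semicontinuous. Under $(C_2')$ and $(C_2'')$ it has a maximum
$\alpha_m$, and the center is the non-empty compact set
$\bigcap\{V\in\cV\;|\;P(V)>1-\alpha_m\}$.
\end{thm}

If the sets in $\cV$ are also convex, then Theorem \ref{main}
supplies $(C_2')$ and gives $\alpha_m\geq\frac{1}{d+1}$. For order
intervals the level $\frac12$ is reached. Let $\preceq$ be a partial
order on $\Rp^d$, put $[a,b]=\{x\in\R^d\;|\;a\preceq x\preceq b\}$,
and call the points of $\R^d$ finite. The assumptions of \cite{bm}
are:
\begin{itemize}
\item[(I1)] intervals are closed, and those with finite endpoints are
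compact;
\item[(I2)] each ball lies in an interval with finite endpoints;
\item[(I3)] a set with a finite upper (lower) bound has a finite
supremum (infimum).
\end{itemize}
We need (I3) only for sets that contain a finite point. The {\em
median set} $\{\Med X\}$ is the intersection of all intervals of
probability greater than $\frac12$.

\begin{thm}\label{median}
Under (I1)--(I3), the set $\{\Med X\}$ is a non-empty compact
interval, and it meets every interval $I$ with $P(I)\geq\frac12$.
\end{thm}

In particular, any family of intervals of probability greater than
$\frac12$ has a common point. The intersection of an arbitrary such
family need not be compact, since the family may consist of a single
halfline in $\R$.

Following \cite{bm}, we say that $f:\R^d\to\R$ is a {\em C-function}
for a family $\cV$ of closed sets if each non-empty set $\{f\leq t\}$
belongs to $\cV$. For $\alpha\in(0,1]$, let
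$Q_{1-\alpha}=\sup\{t\;|\;P(f\geq t)\geq\alpha\}$ be the largest
quantile of $f(X)$ of order $1-\alpha$.

\begin{thm}\label{jensen}
Let $f$ be a C-function for $\cV$.

{\bf a)} If $D(m;P,\cU)\geq\alpha>0$, then $f(m)\leq Q_{1-\alpha}$.

{\bf b)} If $\cV$ consists of the intervals of an order satisfying
(I1)--(I3), then for each median $M$ of $f(X)$ there is a point
$m\in\{\Med X\}$ with $f(m)\leq M$.
\end{thm}

Part a) applies to each point of the center with $\alpha=\alpha_m$,
and to each point of $\{\Med X\}$ with $\alpha=\frac12$. It also
shows that the point $m$ of Theorem \ref{main} satisfies
$f(m)\leq Q_{d/(d+1)}$ for all lower semicontinuous quasi-convex
functions $f$ at once.

\appendix

\section{APPENDIX: PROOFS}

{\sc Proof of Theorem \ref{main}.} Call an affine function $f$ {\em
light} if $P(f>0)<\frac{1}{d+1}$. Nonnegative multiples of light
functions are light, so the finite sums of light functions form a
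convex cone $K\subset\R^{d+1}$.

The constant function $1$ is not in $K$. Otherwise, write
$1=f_1+\cdots+f_n$ with light $f_i$ and with $n$ as small as
possible. The sets $\{f_i>0\}$ cover $\R^d$, so
$1\leq\sum_iP(f_i>0)<\frac{n}{d+1}$. Thus $n>d+1$, and there is a
nontrivial relation $\sum_i\lambda_if_i=0$. Dividing it by a
coefficient of largest absolute value, we get $\max_i\lambda_i=1$.
Then
\[ 1=\sum_{i=1}^n(1-\lambda_i)f_i \]
is a sum of light functions in which at least one term vanishes,
contrary to the choice of $n$.

By (S1), there is a nonzero vector $(m,t)\in\R^d\times\R$ such that
\begin{equation}\label{sep}
\langle a,m\rangle+bt\leq0\quad
\mbox{whenever $f(x)=\langle a,x\rangle+b$ is light.}
\end{equation}
The function $\langle m,x\rangle-r$ is light for large $r>0$, so
$\|m\|^2\leq rt$. As $(m,t)\neq0$, this forces $t>0$, and we may
rescale $(m,t)$ so that $t=1$. Now (\ref{sep}) says that $f(m)\leq0$
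for every light $f$.

If $V$ is closed and convex and $m\notin V$, take $f$ as in (S2).
Since $f(m)>0$, it is not light, and so
$P(V^c)\geq P(f>0)\geq\frac{1}{d+1}$. \eop

\bigskip

{\sc Proof of Theorem \ref{center}.} For $\alpha\leq1$, the set
$\{D<\alpha\}$ is the union of all $U\in\cU$ with $P(U)<\alpha$. It
is open, so $D$ is upper semicontinuous. Choose $x_0$ with
$D(x_0)>0$. By $(C_2'')$, the closed set $\{D\geq D(x_0)\}$ is
bounded. Hence $D$ attains its maximum, and does so on a compact set.
Taking complements in the first sentence, with $\alpha=\alpha_m$,
gives the formula. \eop

\bigskip

{\sc Proof of Theorem \ref{median}.} Let $A$ and $B$ be the sets of
left and right endpoints of intervals of probability greater than
$\frac12$. By (I2), both contain a finite point. Any two of these
intervals meet, so $a\preceq b$ for all $a\in A$ and $b\in B$. By
(I3), $\sup A$ and $\inf B$ exist and are finite, and
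$\sup A\preceq\inf B$. The intersection of the intervals is therefore
the non-empty interval $[\sup A,\inf B]$, which is compact by (I1).
If we adjoin one interval $I$ with $P(I)\geq\frac12$, any two members
of the family still meet, and the same argument gives a common point.
\eop

\bigskip

{\sc Proof of Theorem \ref{jensen}.} a) For $t<f(m)$, the set
$\{f>t\}$ contains $m$, and it either belongs to $\cU$ or equals
$\R^d$. Its probability is thus at least $\alpha$, so
$t\leq Q_{1-\alpha}$. Since $t<f(m)$ was arbitrary,
$f(m)\leq Q_{1-\alpha}$.

b) The set $\{f\leq M\}$ has probability at least $\frac12$, so it is
non-empty and hence an interval. By Theorem \ref{median}, it meets
$\{\Med X\}$. \eop

\begin{thebibliography}{99}

\bibitem{bm} \DJ. Baljozovi\'c and M. Merkle, {\em Spatial medians,
depth functions and multivariate Jensen's inequality},
arXiv:math/0701922 (2007).

\bibitem{bo} A. Basu and T. Oertel, {\em Centerpoints: a link between
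optimization and convex geometry}, arXiv:1511.08609.

\bibitem{dg} D.L. Donoho and M. Gasko, {\em Breakdown properties of
location estimates based on halfspace depth and projected
outlyingness}, Ann. Statist. {\bf 20} (1992), 1803--1827.

\bibitem{kg} R. Kwiecien and U. Gather, {\em Jensen's inequality for
the Tukey median}, Technical report, SFB 475, Universit\"at Dortmund
(2007).

\bibitem{mat} J. Matou\v{s}ek, {\em Lectures on Discrete Geometry},
Springer, New York (2002).

\bibitem{merkle05} M. Merkle, {\em Jensen's inequality for medians},
Statist. Probab. Lett. {\bf 71} (2005), 277--281.

\bibitem{merkle10} M. Merkle, {\em Jensen's inequality for
multivariate medians}, J. Math. Anal. Appl. {\bf 370} (2010),
258--269.

\bibitem{mn} I. Molchanov and S. Nagy, {\em Depth based on translates
of a convex body: geometry, floating bodies, and empirical theory},
arXiv:2610.26108 (2026).

\bibitem{neumann} B.H. Neumann, {\em On an invariant of plane regions
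and mass distributions}, J. London Math. Soc. {\bf 20} (1945),
226--237.

\bibitem{rs} H. Rademacher and I.J. Schoenberg, {\em Helly's theorems
on convex domains and Tchebycheff's approximation problem}, Canad. J.
Math. {\bf 2} (1950), 245--256.

\bibitem{rado} R. Rado, {\em A theorem on general measure}, J. London
Math. Soc. {\bf 21} (1946), 291--300.

\bibitem{radon} J. Radon, {\em Mengen konvexer K\"orper, die einen
gemeinsamen Punkt enthalten}, Math. Ann. {\bf 83} (1921), 113--115.

\bibitem{rock} R.T. Rockafellar, {\em Convex Analysis}, Princeton
University Press, Princeton (1970).

\bibitem{rr} P.J. Rousseeuw and I. Ruts, {\em The depth function of a
population distribution}, Metrika {\bf 49} (1999), 213--244.

\bibitem{sand} L. Sandgren, {\em On convex cones}, Math. Scand.
{\bf 2} (1954), 19--28.

\bibitem{small} C.G. Small, {\em Measures of centrality for
multivariate and directional distributions}, Canad. J. Statist.
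{\bf 15} (1987), 31--39.

\bibitem{tukey} J.W. Tukey, {\em Mathematics and the picturing of
data}, Proc. International Congress of Mathematicians (Vancouver,
1974), Vol. 2 (1975), 523--531.

\bibitem{zs} Y. Zuo and R. Serfling, {\em General notions of
statistical depth function}, Ann. Statist. {\bf 28} (2000), 461--482.

\end{thebibliography}

\end{document}
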